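\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{A Short Proof of Noise-Adaptive High-Probability Regret for Online Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of Noise-Adaptive Regret for OCO}
\institute{}
\maketitle

\begin{abstract}
We give a short proof of the noise-adaptive regret theorem of Zhang, Zhang and Mo for online gradient descent with strongly convex losses and sub-Gaussian gradient noise. The proof consists of one Gaussian integral, one recursion for the classical potential, and one application of Markov's inequality. It needs no decomposition of the regret, no truncation event and no union bound. It also gives a stronger result: with probability at least $1-\delta$, the regret is at most $\frac{G^2+d\sigma^2}{2\alpha}(1+\log T)+\sigma D\sqrt{2T\log(1/\delta)}$. The first term is the usual bound on the expected regret and no longer depends on the confidence level.
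\end{abstract}

\section{Introduction}
In online convex optimization (OCO), a learner makes a sequence of decisions and is compared with the best single decision. For $\alpha$-strongly convex losses with gradients bounded by $G$, projected online gradient descent (OGD) has regret at most $\frac{G^2}{2\alpha}(1+\log T)$ after $T$ rounds \cite{hak}. If the gradients are observed with $\sigma$-sub-Gaussian noise in dimension $d$, the same calculation bounds the expected regret, with $G^2+d\sigma^2$ in place of $G^2$.

Zhang, Zhang and Mo \cite[Theorem 1]{zzm} proved a high-probability version whose deviation term, $\sigma D\sqrt{2T\log(1/\delta)}$ on a domain of diameter $D$, is proportional to the noise level. They first bound the regret by a sum of squared stochastic gradients plus a martingale. They control the sum through a tail estimate for every coordinate of every noise vector and a union bound over these $dT$ events. They control the martingale by exponential moments, and a second union bound joins the two parts.

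Can the regret be handled in one piece, as it is in expectation? The apparent obstacle is the squared noise, whose moment generating function (MGF) may be infinite beyond a threshold. However, the quantity that the analysis needs is the squared distance to the comparator \emph{after projection}, and this never exceeds $D^2$. Keeping that cap removes the obstacle. Our contributions are the following.
\begin{itemize}
\item We bound the MGF of a capped squared norm at every positive parameter (Lemma~\ref{lem:cap}). With this lemma, the textbook proof of the expected bound goes through inside an exponential.
\item We obtain the theorem of \cite{zzm} with its assumptions, algorithm and constants unchanged. We also remove its truncation cost and one of its two failure probabilities (Theorem~\ref{thm:main} and Corollary~\ref{cor:zzm}).
\end{itemize}
Our subject is the theorem that gives \cite{zzm} its title. That paper also has independent statements on bandit feedback and on constraints, which we do not reprove; see Remark~\ref{rem:scope}.

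\section{Related Work}
\subsection{High-probability bounds for gradient methods}
Separate estimates for the linear and quadratic noise terms are standard in stochastic optimization; see Nemirovski et al.\ \cite{njls} and Harvey, Liaw and Randhawa \cite{hlr}. Saux and Maillard \cite{sm} analyze strongly convex OGD using a truncation event with the same threshold as in \cite{zzm}. Attia and Koren \cite{ak} reduce light-tailed noise to bounded noise in general, at the price of logarithmic factors.

The closest method to ours is that of Liu et al.\ \cite{lnnen}, who treat both noise terms in a single induction on an MGF. We follow that strategy. Their one-step estimate requires the coefficient of the squared noise to be small and loses constant factors. They combine it with a recursively chosen sequence of weights, which lets them treat unbounded domains. On a bounded domain, our lemma needs neither a smallness condition nor weights, and it keeps the constants of \cite{zzm}.

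\subsection{Potentials, Gaussian integrals and bounded domains}
Our potential comes from the analysis of Hazan, Agarwal and Kale \cite{hak}, in the form given by Bansal and Gupta \cite{bg}. Integrating an exponential inequality against a Gaussian weight is the method of mixtures \cite{dkl}. The resulting estimate \eqref{eq:mix} is essentially the MGF bound of Hsu, Kakade and Zhang \cite{hkz}, and we include its proof. Liu \cite{liu} uses the diameter to weaken the quadratic noise term of OGD, obtaining bounds in expectation under heavy tails.

What we add is the combination of \eqref{eq:mix} with the cap $D^2$. We have not found this combination, or the bound of Theorem~\ref{thm:main}, in earlier work.

\section{Problem Setup}
\subsection{The Online Convex Optimization Protocol}
Let $\K\subseteq\R^d$ be the decision set and $\|\cdot\|$ the Euclidean norm. In round $t=1,\dots,T$, the learner plays $x_t\in\K$, pays $f_t(x_t)$, and sees $g_t=\nabla f_t(x_t)+\xi_t$. The starting point $x_1$ is fixed, and $\F_t$ denotes the history through round $t$.

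\subsection{Performance Metric}
Let $x^\star$ minimize $\sum_{t=1}^T f_t$ over $\K$, and put
\[
R_t=\sum_{s=1}^t\big[f_s(x_s)-f_s(x^\star)\big],\qquad 0\le t\le T.
\]
All these sums use the same comparator, and $R_T$ is the regret.

\subsection{Assumptions}
The following two conditions collect Assumptions 1--6 of \cite{zzm}.

\begin{assumption}[Domain and Losses]\label{as:loss}
The set $\K$ is compact and convex, of diameter $D$. The losses are fixed in advance, so $x^\star$ is deterministic. There are $\alpha,G>0$ such that, for every $t$ and all $x,u\in\K$,
\[
\|\nabla f_t(x)\|\le G,\qquad
f_t(x)-f_t(u)-\langle\nabla f_t(x),x-u\rangle\le-\frac{\alpha}{2}\|x-u\|^2 .
\]
\end{assumption}

\begin{assumption}[Sub-Gaussian Noise]\label{as:noise}
For every $t$, the noise $\xi_t$ has conditional mean zero and
\[
\E\big[e^{\langle\theta,\xi_t\rangle}\mid\F_{t-1}\big]\le e^{\sigma^2\|\theta\|^2/2}
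\qquad\text{for all }\theta\in\R^d .
\]
\end{assumption}

\section{Main Results}
We state the bound and then deduce the theorem of \cite{zzm}. Appendices A and B contain the whole proof.

\subsection{Noise-Adaptive Regret without Truncation}
The algorithm is $x_{t+1}=\Pi_{\K}(x_t-\eta_tg_t)$, where $\eta_t=1/(\alpha t)$ and $\Pi_{\K}$ is the Euclidean projection.

\begin{theorem}[Sub-Gaussian Regret Tail]\label{thm:main}
Under Assumptions \ref{as:loss} and \ref{as:noise}, for every $\delta\in(0,1)$,
\[
\mathbb{P}\left(R_T\le\frac{G^2+d\sigma^2}{2\alpha}(1+\log T)+\sigma D\sqrt{2T\log\frac1\delta}\right)\ge1-\delta .
\]
\end{theorem}

The dimension enters only the first term, and the confidence level enters only the second. By comparison, the first term in \cite{zzm} contains $\frac{d\sigma^2}{\alpha}\log(2dT/\delta_0)(1+\log T)$, which is quadratic in $\log T$ and linear in $\log(1/\delta_0)$, as well as a cross term in $G\sigma$.

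\medskip\noindent
\textbf{Proof sketch.} (The full argument is in Appendix B.)\\
Consider the potential $W_t=R_t+\frac{\alpha t}{2}\|x_{t+1}-x^\star\|^2$. A noiseless step raises it by at most $\eta_tG^2/2$. By Lemma~\ref{lem:cap}, noise followed by projection adds at most $\lambda\eta_td\sigma^2/2+\lambda^2\sigma^2D^2/2$ to the resulting bound on $\log\E e^{\lambda W_t}$, for every $\lambda>0$. We sum over $t$ and apply Markov's inequality.

\subsection{Corollary}
\begin{corollary}[Theorem 1 of Zhang, Zhang and Mo]\label{cor:zzm}
Under Assumptions \ref{as:loss} and \ref{as:noise}, let $\delta_0,\delta_1\in(0,1)$ and $B_\nabla(\delta_0)=G+\sigma\sqrt{2d\log(2dT/\delta_0)}$. Then
\[
\mathbb{P}\left(R_T\le\frac{B_\nabla(\delta_0)^2}{2\alpha}(1+\log T)+\sigma D\sqrt{2T\log\frac1{\delta_1}}\right)\ge1-\delta_0-\delta_1 .
\]
\end{corollary}
\begin{proof}
Since $2\log(2dT/\delta_0)\ge2\log2>1$, we have $B_\nabla(\delta_0)^2\ge G^2+d\sigma^2$. Apply Theorem~\ref{thm:main} with $\delta=\delta_1$. \qed
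\end{proof}

\begin{remark}\label{rem:scope}
The other two theorems of \cite{zzm} need changes to their statements. In the notation of that paper, the lower bound in Theorem 2 is proportional to the observation variance $\sigma_\varepsilon^2$. Since $R_T\le GDT$ always holds, $\sigma_\varepsilon$ must be restricted. For Theorem 3, take $\K=[-1,1]$, $x_1=0$, $f_t(x)=x$, and the single constraint function $x-2$. The dual variable stays at zero, and the prescribed step size is $2/((1+3\sqrt T)\sqrt T)\le2/(3T)$. Hence $x_t\ge-2/3$ throughout and $R_T\ge T/3$, so the stated $\mathcal{O}(\sqrt T)$ regret fails for that step size.
\end{remark}

\section{Conclusion}
The noise-adaptive bound follows from the same potential recursion as the bound in expectation. The proof uses two properties of the projection: it does not increase the distance to the comparator, and it keeps that distance below $D$. The first gives the expected-regret term and the second gives the deviation term, so the noise never has to be truncated.

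\section{Use of LLMs}
This paper, including its proofs, was produced by a large language model.

\appendix
\section{Auxiliary Lemma}
\begin{lemma}[Capped Squared Norm]\label{lem:cap}
Let $X$ be a random vector in $\R^d$, and let $y\in\R^d$ and $\rho\ge0$ satisfy $\E e^{\langle\theta,X-y\rangle}\le e^{\rho^2\|\theta\|^2/2}$ for all $\theta\in\R^d$. Then for every $b>0$,
\[
\E\exp\left(\frac{\min\{\|X\|^2,D^2\}}{2b}\right)
\le\exp\left(\frac{\|y\|^2+d\rho^2}{2b}+\frac{\rho^2D^2}{2b^2}\right).
\]
\end{lemma}
\begin{proof}
Write the hypothesis as
\[
\E\,e^{\langle\theta,X\rangle-(b+\rho^2)\|\theta\|^2/2}\le e^{\langle\theta,y\rangle-b\|\theta\|^2/2}.
\]
Integrate both sides over $\theta\in\R^d$, using Tonelli's theorem and the Gaussian integral $\int e^{\langle\theta,z\rangle-c\|\theta\|^2/2}\,\mathrm{d}\theta=(2\pi/c)^{d/2}e^{\|z\|^2/(2c)}$. This gives
\begin{equation}\label{eq:mix}
\E\exp\left(\frac{\|X\|^2}{2(b+\rho^2)}\right)
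\le\Big(1+\frac{\rho^2}{b}\Big)^{d/2}e^{\|y\|^2/(2b)}
\le\exp\left(\frac{\|y\|^2+d\rho^2}{2b}\right).
\end{equation}
The lemma follows, because $\frac1b\le\frac1{b+\rho^2}+\frac{\rho^2}{b^2}$ implies
\[
\frac{\min\{\|X\|^2,D^2\}}{2b}\le\frac{\|X\|^2}{2(b+\rho^2)}+\frac{\rho^2D^2}{2b^2}.
\]
\qed
\end{proof}

\section{Proof of Theorem 1}
Fix $\lambda>0$ and set
\[
W_t=R_t+\frac{\alpha t}{2}\|x_{t+1}-x^\star\|^2,\qquad
y_t=x_t-x^\star-\eta_t\nabla f_t(x_t).
\]
Then $W_0=0$ and $W_T\ge R_T$, and both $R_t$ and $y_t$ are $\F_{t-1}$-measurable. Expanding $\|y_t\|^2$ and using $1/\eta_t=\alpha t$ and Assumption~\ref{as:loss},
\begin{align}
R_t+\frac{\|y_t\|^2}{2\eta_t}
&=R_t-\langle\nabla f_t(x_t),x_t-x^\star\rangle+\frac{\alpha t}{2}\|x_t-x^\star\|^2+\frac{\eta_t}{2}\|\nabla f_t(x_t)\|^2\notag\\
&\le W_{t-1}+\frac{\eta_tG^2}{2}.\label{eq:step}
\end{align}
The projection is nonexpansive and takes values in $\K$, so
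\[
\|x_{t+1}-x^\star\|^2\le\min\{\|y_t-\eta_t\xi_t\|^2,D^2\}.
\]
Apply Lemma~\ref{lem:cap} conditionally on $\F_{t-1}$,\footnote{Almost surely, the conditional law of $\xi_t$ satisfies the bound of Assumption~\ref{as:noise} for all rational $\theta$, and hence for all $\theta$ by Fatou's lemma.} with $X=y_t-\eta_t\xi_t$, $y=y_t$, $\rho=\eta_t\sigma$ and $b=\eta_t/\lambda$. Together with \eqref{eq:step}, it yields
\begin{align*}
\log\E\big[e^{\lambda W_t}\mid\F_{t-1}\big]
&\le\lambda\Big(R_t+\frac{\|y_t\|^2}{2\eta_t}+\frac{\eta_td\sigma^2}{2}\Big)+\frac{\lambda^2\sigma^2D^2}{2}\\
&\le\lambda W_{t-1}+\lambda\,\frac{G^2+d\sigma^2}{2\alpha t}+\frac{\lambda^2\sigma^2D^2}{2}.
\end{align*}
Put $A=\frac{G^2+d\sigma^2}{2\alpha}(1+\log T)$. Iterating, and using $\sum_{t\le T}1/t\le1+\log T$, we get $\E e^{\lambda R_T}\le\E e^{\lambda W_T}\le e^{\lambda A+\lambda^2\sigma^2D^2T/2}$. By Markov's inequality, for every $\varepsilon>0$,
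\[
\mathbb{P}(R_T>A+\varepsilon)\le e^{-\lambda\varepsilon+\lambda^2\sigma^2D^2T/2}.
\]
If $\sigma D>0$, the choices $\varepsilon=\sigma D\sqrt{2T\log(1/\delta)}$ and $\lambda=\varepsilon/(\sigma^2D^2T)$ make the right side equal to $\delta$. If $\sigma D=0$, letting $\lambda\to\infty$ and then $\varepsilon\to0$ shows that $R_T\le A$ almost surely. \qed

\end{document}
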